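# Transfer-time bounds and weak-field time optimality of Lyapunov control for finite-dimensional quantum systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long Lyapunov control takes to steer a pure state of a closed $N$-level system to an eigenstate when the fields are bounded by $S$. We assume that the linearization at the target is controllable, which is necessary for the approximate bang-bang laws considered here to converge. For every $S>0$, these laws reduce the angle to the target from $\theta_0<\pi/2$ to $\varepsilon$ within time $\theta_0/(Sr_\tau)+C_\tau\ln(\tan\theta_0/\tan\varepsilon)+\tau$. Here $\tau>0$ is arbitrary, and $r_\tau$, $C_\tau$ are explicit and independent of $S$. We then compare Lyapunov control with all admissible controls in the weak-field limit. The limiting speed $\lim_{\tau\to\infty}r_\tau$ is the best that any control can guarantee. If the transition frequencies to the target are rationally independent and only transitions to the target are driven, the same laws attain the minimum worst-case time. With such frequencies, one field and equally strong couplings to the target, they are within a factor $2/\sqrt\pi$ of the minimum time from every state with $\theta_0<\pi/2$, for every $N$. Without these additional assumptions, a Lyapunov law guided by a shortest path of an averaged system is asymptotically time-optimal from every pure state.

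## 1 Introduction

State preparation is a basic operation in quantum technology, and it has to be completed before decoherence becomes significant. Lyapunov methods are attractive for this task because one forward simulation of a feedback law produces a field that can be applied in open loop. Their qualitative theory is well developed. Convergence to an eigenstate was related to controllability of the linearization in [2], invariant sets were analyzed in [3], and degenerate cases were treated by implicit Lyapunov functions and by switching in [4,5].

Less is known about speed when the field strength is limited. The bang-bang law of [6] minimizes the derivative of the Lyapunov function at each instant, but it may chatter and stall [7]. Kuang, Dong and Petersen [1] introduced approximate bang-bang (ABB) laws and, for two levels, a switching law. Their Theorem 3 gives asymptotic convergence, and their evidence for rapidity is numerical. The dependence of convergence time on dimension was studied numerically in [8]. Finite-time stabilization was treated in [9] for two levels, with a settling time longer than the minimum time. Time-optimal controls are known for some two- and three-level models [10,11]. For general $N$, there are asymptotic results on minimum energy [12] and time estimates for unbounded fields [13]. To our knowledge, no Lyapunov law for $N$-level systems has been shown to approach the minimum transfer time.

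This paper strengthens the convergence theorem of [1] to a transfer-time theorem with a sharp leading constant. Throughout, states are pure, the target is an eigenstate, and the linearization at the target is controllable.

- Theorem 1 bounds the transfer time of the ABB laws for every $N$, every number of fields and every strength $S$. For a fixed initial state not orthogonal to the target, the time is $O(S^{-1}+\ln\varepsilon^{-1})$. A linear law that respects the bound on all states needs a time of order at least $S^{-1}\ln\varepsilon^{-1}$.
- Theorems 2 and 3 estimate where bang-bang control stalls and extend the switching design to $N$ levels.
- Theorems 4–6 concern the limit $S\to0$. They show that the leading constant is optimal for every such system, and that a guided Lyapunov law is time-optimal from every pure state. For rationally independent frequencies, they give coupling conditions under which closed-form laws are optimal in the worst case, or optimal up to factors independent of $N$.

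We do not claim time optimality at a fixed $S$.

The closest precedent for our optimality results is the work of Fedorov and Ovseevich [14] on asymptotically optimal dry-friction control of linear oscillators. It uses an averaged support function and estimates standstill zones. The averaged control system in Section 5 is the almost periodic counterpart of that of Bombrun and Pomet [15], whose motivation was to compare Lyapunov and time-optimal orbit transfers. Control with a guide is due to Krasovskii and Subbotin [16]. Deducing dissipation from observability of the free motion is an idea found in Haraux [17].

Section 2 describes the model. Section 3 proves the transfer-time bound, and Section 4 treats bang-bang and switching control. Time optimality is studied in Section 5. Section 6 works out examples, and Section 7 concludes.

**Notation**

- $\langle x,y\rangle=x^\dagger y$: the inner product;
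- $\|\cdot\|$: the Euclidean or operator norm, and $\|\cdot\|_1$: the trace norm;
- $a^*$, $\Re a$, $\Im a$: the conjugate, real part and imaginary part of $a$;
- $\mathbb E$: expectation over independent variables $\zeta_j$, uniform on the unit circle.

## 2 System model and mean control speeds

### 2.1 Quantum systems with bounded fields

We consider pure states of

$$\dot\rho=-i\Big[H_0+\sum_{k=1}^m u_k(t)H_k,\ \rho\Big],\qquad |u_k(t)|\le S, \tag{1}$$

where $H_0=\mathrm{diag}[\lambda_1,\dots,\lambda_N]$ and all $H_k$ are Hermitian. Measurable fields satisfying the bound are called *admissible*. Unequal bounds can be absorbed into the $H_k$.

Let $|j\rangle$ be the $j$-th eigenvector, $\omega_{jl}=\lambda_j-\lambda_l$, and $\rho_f=|f\rangle\langle f|$ the target. Put

$$Q=I-\rho_f,\quad \mathcal H=\operatorname{ran}Q,\quad \Omega=(H_0-\lambda_fI)|_{\mathcal H},\quad R_k=QH_k|f\rangle,\quad \Lambda=\sum_{k=1}^m\|H_k\|.$$

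The angle to the target is $\theta(\rho)=\arccos\sqrt{\operatorname{tr}(\rho\rho_f)}$, and $\theta_0=\theta(\rho_0)$. Every pure state is the projector $\rho_{\theta,c}$ onto $\cos\theta\,|f\rangle+\sin\theta\,c$ for some unit vector $c\in\mathcal H$.

The *transfer time* $t_\varepsilon$ of a trajectory is the first time after which $\theta\le\varepsilon$ holds permanently. Its infimum over all admissible controls from $\rho_0$ is denoted by $t^*_\varepsilon$.

Our basic assumption is:

**(C)** If $c\in\mathcal H$ and $\Im\langle R_k,e^{-i\Omega t}c\rangle=0$ for all $t$ and $k$, then $c=0$.

This is controllability of the linearization at $\rho_f$. Separating frequencies gives an algebraic form: for each $\omega\ge0$, the vectors $((H_k)_{fj})_{k=1}^m$ with $\omega_{jf}=\omega$, together with the vectors $((H_k)_{jf})_{k=1}^m$ with $\omega_{jf}=-\omega$, are linearly independent (here $j\ne f$).

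In particular, (C) holds if the $|\omega_{jf}|$ are nonzero and distinct and each level is directly coupled to the target. With several fields it also allows degenerate spectra. Section 6.2 compares it with the hypotheses of [1].

### 2.2 Mean control speeds

Let $H_k(t)=e^{iH_0t}H_ke^{-iH_0t}$. For Hermitian $Y$ define

$$g(t,Y)=\sum_{k=1}^m|\operatorname{tr}(YH_k(t))|,\qquad h(Y)=\lim_{\tau\to\infty}\frac1\tau\int_{t_0}^{t_0+\tau}g(t,Y)\,dt. \tag{2}$$

Since $g$ is almost periodic in $t$, the limit exists uniformly in $t_0$ and does not depend on $t_0$. Both $g(t,\cdot)$ and $h$ are seminorms bounded by $\Lambda\|\cdot\|_1$. By equicontinuity, the error in (2) is therefore at most $\delta(\tau)\|Y\|_1$, where $\delta(\tau)\to0$.

For $c\in\mathcal H$ let $Y_c=(|c\rangle\langle f|-|f\rangle\langle c|)/(2i)$, so that $\operatorname{tr}(XY_c)=\Im\langle f|X|c\rangle$ for Hermitian $X$. Then $g(t,Y_c)=\sum_k|\Im\langle R_k,e^{-i\Omega t}c\rangle|$. Define

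$$r_\tau=\min_{\|c\|=1}\frac1\tau\int_0^\tau\sum_k|\Im\langle R_k,e^{-i\Omega t}c\rangle|\,dt,\qquad r=\min_{\|c\|=1}h(Y_c). \tag{3}$$

By analyticity and compactness, (C) implies $r_\tau>0$ for every $\tau>0$. Uniform convergence gives $r_\tau\to r$. Since $e^{-i\Omega t}$ is unitary, adding consecutive intervals of length $\tau$ gives $r\ge r_\tau>0$.

**Lemma 1.** Fix $\ell,L>0$. Let $Y_S(t)$, $0\le t\le\ell/S$, be Hermitian and Lipschitz, with $\|Y_S\|_1\le L$ and $\|\dot Y_S\|_1\le LS$. Then

$$S\int_0^{\ell/S}\big(g(t,Y_S(t))-h(Y_S(t))\big)\,dt\to0\qquad(S\to0).$$

*Proof.* Split the interval into pieces of length $\tau$ and one remainder, and freeze $Y_S$ on each full piece. The expression has modulus at most $\ell L(\delta(\tau)+2\Lambda S\tau)+\Lambda LS\tau$. Take $\tau=S^{-1/2}$. ∎

## 3 Lyapunov control and its transfer time

### 3.1 Control design

The Lyapunov function in [1, Theorem 3] is, up to a positive factor and an additive constant,

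$$V=\operatorname{tr}(Q\rho)=\sin^2\theta.$$

Put $w=2Q\rho|f\rangle$, so that $\|w\|=\sin2\theta$. Since $[Q,H_k]=|R_k\rangle\langle f|-|f\rangle\langle R_k|$, we obtain

$$\dot V=\sum_ku_kT_k,\qquad T_k=\operatorname{tr}(-i\rho[Q,H_k])=-\Im\langle R_k,w\rangle, \tag{4}$$

$$\dot w=-i\Omega w-2i\sum_ku_kQ[H_k,\rho]|f\rangle. \tag{5}$$

Fix gains $0<K_-\le K_+$. By an *ABB law* we mean $u_k=\varphi_k(T_k)$, where $\varphi_k$ is locally Lipschitz, $x\varphi_k(x)\le0$, and

$$\frac{S|x|}{|x|+S/K_-}\le|\varphi_k(x)|\le\min\{S,K_+|x|\}. \tag{6}$$

Both laws of [1] belong to this class, with $K_\pm=K$, when written as

$$\varphi_k(x)=-S\tanh(Kx/S),\qquad \varphi_k(x)=-\frac{Sx}{|x|+S/K}.$$

So does the saturated linear law. Keeping $K$ fixed as $S$ varies prescribes the hardness parameters of [1], namely $\gamma_k=2K/S$ and $\eta_k=S/K$.

### 3.2 Convergence and transfer time

On a time interval $J$ of length $\tau$, write

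$$A=\frac1\tau\int_J\sum_k|T_k|\,dt,\qquad B=r_\tau\max_J\|w\|,\qquad D=-\frac1\tau\int_J\dot V\,dt,\qquad \beta=2\Lambda^2\tau S.$$

**Lemma 2.** Every admissible control satisfies

$$B\le A+2\Lambda\int_J\sum_k|u_k|\,\|H_k\|\,dt\le A+\beta. \tag{7}$$

*Proof.* Let $\|w\|$ attain its maximum on $J$ at $t_1$. For a pure state, $\|[H_k,\rho]\|=\|[H_k,\rho-I/2]\|\le\|H_k\|$. Hence (5) gives

$$\|w(t)-e^{-i\Omega(t-t_1)}w(t_1)\|\le2\int_J\sum_k|u_k|\,\|H_k\|\,dt'\qquad(t\in J).$$

By (3), the mean over $J$ of $\sum_k|\Im\langle R_k,e^{-i\Omega(t-t_1)}w(t_1)\rangle|$ is at least $B$. Now use (4) and $\sum_k\|R_k\|\le\Lambda$. ∎

The next theorem requires no smallness of the fields or the gains.

**Theorem 1.** Consider (1) with any $S>0$ and any ABB law.

(i) If (C) holds, every pure state with $\theta_0<\pi/2$ converges exponentially to $\rho_f$. For all $\tau>0$ and $0<\varepsilon<\theta_0$,

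$$t_\varepsilon\le\frac{\theta_0-\varepsilon}{Sr_\tau}+C_\tau\ln\frac{\tan\theta_0}{\tan\varepsilon}+\tau,\qquad C_\tau=\frac{(m+1)(1+2\Lambda^2\tau K_+)^2}{2K_-r_\tau^2}. \tag{8}$$

(ii) If (C) fails, then for every $\theta_0\in(0,\pi/2)$ there is a closed-loop trajectory with $\theta\equiv\theta_0$.

*Proof.* (i) Put

$$\eta=S/K_-,\qquad q_0=1+2\Lambda^2\tau K_+,\qquad \kappa=(m+1)q_0^2\eta=2Sr_\tau^2C_\tau.$$

Note that $\beta=(q_0-1)S/K_+\le q_0\eta$. We first show that on every interval of length $\tau$,

$$D\ge\frac{SB^2}{B+\kappa}. \tag{9}$$

We may assume $B>0$. Lemma 2 gives $B\le A+\beta$. Since $|u_k|\le K_+|T_k|$, it also gives $B\le q_0A$. Let $A'=\min\{A,B\}$ and $q=B/A'$. Then $1\le q\le q_0$ and

$$qB=B+q(B-A')\le B+q_0\beta.$$

The function $x^2/(x+\eta)$ is convex and increasing for $x\ge0$. By (4), (6) and Jensen's inequality in $(t,k)$,

$$D\ge\frac{SA^2}{A+m\eta}\ge\frac{SA'^2}{A'+m\eta}=\frac{SB^2}{qB+q^2m\eta}\ge\frac{SB^2}{B+q_0\beta+q_0^2m\eta}.$$

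Since $\beta\le q_0\eta$, this proves (9).

Now let $0<\theta_0<\pi/2$. The angle is nonincreasing by (4), and it stays positive by uniqueness of solutions. Consider the increasing function

$$\Phi(\theta)=\frac{\theta}{Sr_\tau}+C_\tau\ln\tan\theta.$$

Using $\dot V=\|w\|\dot\theta$ and $r_\tau\|w\|\le B$ on $J$, we get

$$-\frac{d\Phi}{dt}=(-\dot V)\Big(\frac1{Sr_\tau\|w\|}+\frac{2C_\tau}{\|w\|^2}\Big)\ge(-\dot V)\,\frac{B+\kappa}{SB^2}. \tag{10}$$

By (9), $\Phi$ decreases by at least $\tau$ on $J$. Consequently

$$\Phi(\theta_0)-\Phi(\theta(t))\ge t-\tau\qquad(t\ge0).$$

This gives (8), and also

$$\tan\theta(t)\le\tan\theta_0\,\exp\Big(-\frac{t-\tau-\theta_0/(Sr_\tau)}{C_\tau}\Big).$$

(ii) Let the unit vector $c$ violate (C). The free motion from $\rho_{\theta_0,c}$ has $w(t)=\sin2\theta_0\,e^{-i\Omega t}c$, so all $T_k$ vanish along it. It is therefore the closed-loop trajectory. ∎

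The equivalence between (C) and convergence is of the classical Jurdjevic–Quinn type [18]; compare [2] for one field. The new part is (8). The control law does not depend on $\tau$, so (8) can be optimized over $\tau$.

**Remark 1.** The constants can be bounded directly from the spectrum. Let $m=1$, $b_j=|(H_1)_{jf}|$ and $b_{\min}=\min_{j\ne f}b_j$, and suppose the $2N-2$ numbers $\pm\omega_{jf}$ are $\Delta$-separated. For $\Delta$-separated frequencies $\nu_n$, the Montgomery–Vaughan inequality [19] states that

$$\int_0^\tau\Big|\sum_n a_ne^{i\nu_nt}\Big|^2dt\ge(\tau-2\pi/\Delta)\sum_n|a_n|^2.$$

Take $\tau=4\pi/\Delta$ and $x^2=\sum_j b_j^2|c_j|^2$. The integrand in (3) has mean square at least $x^2/4$ and maximum at most $\sqrt{N-1}\,x$. Thus $r_\tau\ge b_{\min}/(4\sqrt{N-1})$. The choice $K_\pm=1/(2\Lambda^2\tau)$ then gives $C_\tau\le128(N-1)\Lambda^2\tau/b_{\min}^2$.

**Remark 2.** The standard law $u_k=-K_kT_k$ respects the bound on all pure states only if $K_k\|R_k\|\le S$. In that case

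$$-\frac d{dt}\ln\tan\theta=\frac{2\sum_kK_kT_k^2}{\|w\|^2}\le2S\Lambda,\qquad\text{so}\qquad t_\varepsilon\ge\frac1{2S\Lambda}\ln\frac{\tan\theta_0}{\tan\varepsilon}.$$

The factors $1/S$ and $\ln(1/\varepsilon)$ multiply for this law, whereas they add in (8).

## 4 Bang-bang and switching control for $N$ levels

### 4.1 Stalling of bang-bang control

A *bang-bang solution* is a trajectory of (1) whose admissible control satisfies, almost everywhere,

$$u_k=-S\operatorname{sgn}T_k\quad\text{whenever }T_k\ne0.$$

Intermediate values at $T_k=0$ represent infinitely fast oscillation. From (5),

$$\dot T_k=\alpha_k+\sum_lG_{kl}u_l,\qquad \alpha_k=\Re\langle R_k,\Omega w\rangle,\qquad G_{kl}=2\Re\langle R_k|[H_l,\rho]|f\rangle. \tag{11}$$

For $m=1$ the usual sliding test [20] applies at a zero of $T_1$. Neither value $\pm S$ can be held for a positive time if $|\alpha_1|<SG_{11}$, and one of them can if $|\alpha_1|>SG_{11}$. For $N=2$ this threshold is the one in [1, Section 4.1]. The next result estimates the final error for all $N$ and $m$.

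**Theorem 2.** Assume (C).

(i) Along every bang-bang solution, $\theta$ decreases to a limit $\theta_\infty$ with $\sin2\theta_\infty\le2\Lambda^2\tau S/r_\tau$ for every $\tau>0$.

(ii) Suppose the $R_k$ do not span $\mathcal H$ over $\mathbb R$, as is the case when $m<2N-2$. There is $c_0>0$, independent of $S$, such that for each $0<\theta_0\le c_0\min\{1,S\}$ some bang-bang solution has $\theta\equiv\theta_0$.

*Proof.* (i) Here $\dot V=-S\sum_k|T_k|$, so $V$ converges and $D=SA$. On the intervals $[t,t+\tau]$ with $t\to\infty$, we have $A\to0$ and $B\to r_\tau\sin2\theta_\infty$. Apply (7).

(ii) Renumber so that $R_1,\dots,R_n$ form a basis of the real span of all $R_k$. Since $n<2N-2$, some unit vector $c$ satisfies $\Im\langle R_k,c\rangle=0$ for all $k$.

At $\rho_f$, the matrix $G=(G_{kl})_{k,l\le n}$ equals $(2\Re\langle R_k,R_l\rangle)$ and is positive definite. Near $\rho_f$, set $(u_k)_{k\le n}=-G^{-1}(\alpha_k)_{k\le n}$ and let the other fields vanish. This feedback is smooth, independent of $S$, and of size $O(\theta)$.

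Along its trajectory from $\rho_{\theta_0,c}$, (11) gives $T_k\equiv0$ for $k\le n$, and hence for all $k$. Thus $\theta$ is constant. The control is admissible if $c_0$ is small enough. ∎

### 4.2 Switching design and its stability

Theorem 2 suggests leaving bang-bang control before the stalling region is reached. By Remark 2, the second stage should be an ABB law.

**Theorem 3.** Assume (C), let $0<\varepsilon<\theta_0<\pi/2$, and fix $\tau>0$. Follow a bang-bang solution on a finite, possibly empty, interval $[0,t_s)$ on which $\sin2\theta\ge4\Lambda^2\tau S/r_\tau$. Use an ABB law afterwards. Then the state converges to $\rho_f$, and (8) holds with its last term replaced by $2\tau$.

*Proof.* On an interval of length $\tau$ in the first stage, $B\ge2\beta$. Since $\kappa\ge2\beta$, Lemma 2 yields

$$D=SA\ge S(B-\beta)\ge\frac{SB^2}{B+2\beta}\ge\frac{SB^2}{B+\kappa}.$$

Thus (9) holds within each stage. By (10), $\Phi$ is nonincreasing and loses at least $\tau$ on each such interval. Any interval $[0,t]$ splits into such intervals and at most two shorter ones. Hence $\Phi(\theta_0)-\Phi(\theta(t))\ge t-2\tau$. ∎

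**Remark 3.** Chattering can be excluded as follows. Set $u_k=0$ if $R_k=0$, and fix $\delta_0>0$. Switch as soon as $\sin2\theta\le4\Lambda^2\tau S/r_\tau$, or some $k$ with $R_k\ne0$ satisfies

$$T_k=0,\qquad|\alpha_k|\le S\sum_l|G_{kl}|+\delta_0.$$

This time is finite by Theorem 2(i). Before it, (11) and the Lipschitz continuity of $\alpha$ and $G$ in time show that the zeros of each such $T_k$ are uniformly separated. The fields therefore have finitely many jumps.

## 5 Time optimality for weak fields

In this section the Hamiltonians and the gains $K_\pm$ are fixed. Limits of transfer times are taken in the *weak-field regime*

$$S\to0,\qquad\varepsilon=\varepsilon(S)\to0,\qquad S\ln(1/\varepsilon)\to0. \tag{12}$$

For example, $\varepsilon$ may be any positive power of $S$, or $e^{-1/\sqrt S}$. Under (C), letting first $S\to0$ and then $\tau\to\infty$ in (8) shows that every ABB law satisfies

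$$\limsup St_\varepsilon\le\theta_0/r, \tag{13}$$

uniformly over the states at a given angle $\theta_0\in(0,\pi/2)$.

### 5.1 A lower bound for all admissible controls

Let $\mathcal K$ be the set of Hermitian $X$ with $\operatorname{tr}(XY)\le h(Y)$ for all Hermitian $Y$. It is convex, compact and symmetric, and its elements satisfy $\|X\|\le\Lambda$. The *averaged system* is

$$\sigma'(s)=-i[X(s),\sigma(s)],\qquad X(s)\in\mathcal K, \tag{14}$$

with $X$ measurable. It does not depend on $S$.

A *guide of length* $\ell$ is a solution with $\sigma(0)=\rho_0$ and $\sigma(\ell)=\rho_f$. Let $d(\rho_0)$ be the infimum of these lengths.

**Lemma 3.** Assume (C). For every pure $\rho_0$, a shortest guide exists, $d(\rho_0)\le\theta_0/r$, and

$$\liminf St^*_\varepsilon\ge d(\rho_0). \tag{15}$$

*Proof.* Consider solutions of $\sigma_n'=-i[X_n,\sigma_n]$ on a fixed bounded interval, with pure initial states and $\|X_n\|\le\Lambda$. Along a subsequence, $X_n\to X$ weak-star in $L^\infty$ and $\sigma_n\to\sigma$ uniformly. The integral equation then gives $\sigma'=-i[X,\sigma]$. If the $X_n$ take values in $\mathcal K$, so does $X$. Since guides can be prolonged with $X=0$, it follows that $d$ is lower semicontinuous and is attained when finite.

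Next take admissible controls with strengths $S_n\to0$ that reach angles tending to zero at times $t_n$, where $S_nt_n\to\ell<\infty$. Switch them off after $t_n$. In the interaction picture, with time $s=S_nt$, the generators are

$$X_n(s)=\sum_kS_n^{-1}u_k(s/S_n)\,H_k(s/S_n).$$

Pass to a limit $(X,\sigma)$ on $[0,\ell+1]$. Then $\sigma(0)=\rho_0$ and $\sigma(\ell)=\rho_f$. For each subinterval $J$ and each Hermitian $Y$,

$$\int_J\operatorname{tr}(X_nY)\,ds\le\int_Jg(s/S_n,Y)\,ds\to|J|\,h(Y).$$

Lebesgue differentiation, applied to a countable dense set of $Y$, gives $X(s)\in\mathcal K$ almost everywhere. Hence $d(\rho_0)\le\ell$, which proves (15).

Finally, (13) and (15) give $d(\rho_0)\le\theta_0/r$ for $\theta_0<\pi/2$. Lower semicontinuity extends this to $\theta_0=\pi/2$. ∎

### 5.2 Construction of a time-optimal operator $P$

Given a guide, extend it by $\sigma(s)=\rho_f$ for $s\ge\ell$. The *guided ABB law* is

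$$P(t)=I-e^{-iH_0t}\sigma(St)e^{iH_0t},\qquad u_k=\varphi_k\big(\operatorname{tr}(-i\rho[P(t),H_k])\big). \tag{16}$$

Its fields are admissible and continuous in time. For $t\ge\ell/S$ it is the ABB law of Section 3.

**Theorem 4.** Assume (C), and let $\rho_0\ne\rho_f$ be any pure state, possibly orthogonal to the target. In the regime (12), the law (16) satisfies $\limsup St_\varepsilon\le\ell$. With a shortest guide,

$$\lim St_\varepsilon=\lim St^*_\varepsilon=d(\rho_0)>0,\qquad\text{and hence}\qquad t_\varepsilon/t^*_\varepsilon\to1.$$

*Proof.* Put $\tilde\rho=e^{iH_0t}\rho e^{-iH_0t}$ and

$$W=\operatorname{tr}(P\rho)=1-\operatorname{tr}\big(\sigma(St)\tilde\rho\big),\qquad Y=i[\tilde\rho,\sigma(St)].$$

Then $W(0)=0$, $\|Y\|_1\le2$ and $\|\dot Y\|_1\le8\Lambda S$. The argument of $\varphi_k$ in (16) equals $\operatorname{tr}(YH_k(t))$, and differentiation gives

$$\dot W=\sum_ku_k\operatorname{tr}(YH_k(t))-S\operatorname{tr}(X(St)Y).$$

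By (6), $x\varphi_k(x)\le-S|x|+S^2/K_-$. Also $-\operatorname{tr}(XY)\le h(Y)$. Therefore

$$\dot W\le S\big(h(Y)-g(t,Y)\big)+mS^2/K_-.$$

Lemma 1 gives $W(\ell/S)\to0$, so the angle $\theta_1$ at time $\ell/S$ tends to zero. For small $S$, Theorem 1 bounds the remaining time by

$$\frac{\theta_1}{Sr_\tau}+C_\tau\ln\frac1\varepsilon+\tau=o(1/S).$$

This proves the first claim. The second follows from Lemma 3 and $t^*_\varepsilon\le t_\varepsilon$. ∎

A shortest guide solves an optimal control problem for (14), and we have no general formula for it. The next two subsections therefore treat laws given in closed form.

### 5.3 Optimality of the ABB law without a guide

Some of the results below use the following condition, which holds for almost every spectrum:

**(R)** The numbers $\omega_{jf}$, $j\ne f$, are linearly independent over $\mathbb Q$.

Under (R), the Kronecker–Weyl theorem gives

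$$h(Y)=\sum_k\mathbb E\Big|\sum_{j,l}(H_k)_{jl}Y_{lj}\,\zeta_j\zeta_l^*\Big|. \tag{17}$$

We also use two published inequalities, valid for complex $x_1,\dots,x_n$:

$$\mathbb E\Big|\sum_jx_j\zeta_j\Big|\ge\frac{\sqrt\pi}2\Big(\sum_j|x_j|^2\Big)^{1/2}, \tag{18}$$

$$\mathbb E\Big|\sum_jx_j\zeta_j\Big|\ge\Big(|x_1|^2+\frac12\sum_{j\ge2}|x_j|^2\Big)^{1/2}. \tag{19}$$

The first is Sawa's inequality [21]. The second is Helson's inequality [22] applied to the polynomial $x_1+\sum_{j\ge2}x_j\zeta_j$.

For fixed $\theta_0\in(0,\pi/2)$, let $\bar t_\varepsilon$ and $\bar t^*_\varepsilon$ be the suprema of $t_\varepsilon$ and $t^*_\varepsilon$ over the states at angle $\theta_0$. For $m=1$, put

$$b_j=|(H_1)_{jf}|\quad(j\ne f),\qquad\mu_j=\max_{l\ne j}|(H_1)_{jl}|,\qquad\mu=\min_{j\ne f}\mu_j,$$

and let $b_{\min}$, $b_{\max}$ be the extreme values of the $b_j$.

**Theorem 5.** Assume (C), and consider any ABB law in the regime (12).

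(i) We have $\sup_{\rho\ne\rho_f}d(\rho)/\theta(\rho)=1/r$. More precisely, for every $r'>r$ there is a state with $0<\theta_0<\pi/2$ and $\lim St^*_\varepsilon>\theta_0/r'$. Thus no admissible controls can improve the constant in (13).

(ii) Assume (R), and suppose $(H_k)_{jl}=0$ for all $k$ whenever $j,l,f$ are distinct. Then for every $\theta_0\in(0,\pi/2)$,

$$\lim S\bar t_\varepsilon=\lim S\bar t^*_\varepsilon=\theta_0/r. \tag{20}$$

(iii) Assume (R) and $m=1$, with arbitrary couplings between non-target levels. For every state with $0<\theta_0<\pi/2$, and for the worst case at each such angle,

$$\limsup\frac{t_\varepsilon}{t^*_\varepsilon}\le\frac2{\sqrt\pi}\frac{b_{\max}}{b_{\min}},\qquad\limsup\frac{\bar t_\varepsilon}{\bar t^*_\varepsilon}\le\frac2{\sqrt\pi}\frac{\mu}{b_{\min}}.$$

(iv) In the setting of (iii), suppose some level $n\ne f$ has $\mu_n=b_n$, and $b_j\ge\sqrt2\,b_n$ for all $j\ne n,f$. Then (20) holds with $r=2b_n/\pi$.

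*Proof.* (i) Choose a unit vector $c$ with $h(Y_c)=r$. Take a shortest guide from $\rho_{\theta_0,c}$, of length $\ell\le\theta_0/r$. The function $y(s)=\Re\langle c|\sigma(s)|f\rangle$ goes from $\sin\theta_0\cos\theta_0$ to $0$, and

$$y'=\Im\langle c|[X,\sigma]|f\rangle=-\operatorname{tr}(XY_c)+\Im\langle c|[X,\sigma-\rho_f]|f\rangle.$$

Since $\|\sigma(s)-\rho_f\|\le\Lambda(\ell-s)$, we have $|y'|\le r+2\Lambda^2(\ell-s)$. Hence

$$\sin\theta_0\cos\theta_0\le r\ell+\Lambda^2\theta_0^2/r^2.$$

Therefore $\ell/\theta_0\to1/r$ as $\theta_0\to0$. Lemma 3 and Theorem 4 give (i).

For the other parts, write a guide as $\sigma=|\psi\rangle\langle\psi|$ with $\psi'=-iX\psi$. Diagonal entries of $X$ do not affect the moduli, so almost everywhere

$$\big||\psi_j|'\big|\le\Big|\sum_{l\ne j}X_{jl}\psi_l\Big|. \tag{21}$$

We also use the following fact. If $y$ is Lipschitz with values in $[0,1]$ and $|y'|\le\nu\sqrt{1-y^2}$, then $\arcsin y$ is $\nu$-Lipschitz. This follows from the chain rule on the open set $\{y<1\}$ and from continuity.

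(ii) Let $j,l,f$ be distinct. Then $h(Y)=0$ for every Hermitian $Y$ supported on the entries $(j,l)$ and $(l,j)$. Thus $X_{jl}=0$ for all $X\in\mathcal K$.

Keep $c$ as in (i). By (17), $h(Y_c)$ depends only on the moduli $|c_j|$. Choosing the phases of the $c_j$ suitably in $\operatorname{tr}(XY_c)\le h(Y_c)$ gives

$$\sum_{j\ne f}|c_j|\,|X_{jf}|\le r\qquad(X\in\mathcal K).$$

Along a guide from $\rho_{\theta_0,c}$, let $y=\sum_{j\ne f}|c_j||\psi_j|$. Cauchy–Schwarz gives $y^2\le1-|\psi_f|^2$. By (21),

$$|y'|\le r|\psi_f|\le r\sqrt{1-y^2}.$$

Since $y$ goes from $\sin\theta_0$ to $0$, we get $d(\rho_{\theta_0,c})\ge\theta_0/r$. Now (13), (15) and $\bar t^*_\varepsilon\le\bar t_\varepsilon$ give (20).

(iii) A rotation-invariant complex random variable $Z$ satisfies $\mathbb E|\Im Z|=\frac2\pi\mathbb E|Z|$. By (17) and (18),

$$h(Y_c)=\frac2\pi\,\mathbb E\Big|\sum_{j\ne f}b_jc_j\zeta_j\Big|,\qquad r\ge\frac{b_{\min}}{\sqrt\pi}. \tag{22}$$

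Fix any index $j$, a vector $v$ with $v_j=0$, and $X\in\mathcal K$. Testing $X$ against $(|v\rangle\langle j|-|j\rangle\langle v|)/(2i)$ and using Cauchy–Schwarz gives

$$\Im\langle j|X|v\rangle\le\frac2\pi\,\mathbb E\Big|\sum_{l\ne j}(H_1)_{jl}v_l\zeta_l^*\Big|\le\frac2\pi\mu_j\|v\|.$$

Multiplying $v$ by a phase gives the same bound for $|\langle j|X|v\rangle|$. By (21), $\arcsin|\psi_j|$ is therefore $(2\mu_j/\pi)$-Lipschitz. Taking first $j=f$ and then $j\ne f$, we obtain

$$d(\rho_0)\ge\frac{\pi\theta_0}{2b_{\max}},\qquad d(\rho_{\theta_0,|j\rangle})\ge\frac{\pi\theta_0}{2\mu_j}. \tag{23}$$

Combining (13), (15), (22) and (23) proves both estimates.

(iv) Apply (19) in (22), with level $n$ as the distinguished index. This gives $r\ge2b_n/\pi$. By (23) and Lemma 3,

$$\frac{\pi\theta_0}{2b_n}\le d(\rho_{\theta_0,|n\rangle})\le\frac{\theta_0}r\le\frac{\pi\theta_0}{2b_n}.$$

All these quantities are equal, and (20) follows as in (ii). ∎

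When the couplings to the target have equal moduli, part (iii) says that the ABB law asymptotically loses less than 13% against time-optimal control, whatever $N$ and the other couplings are. The matrices $H_1$ allowed in part (iv) form a set with nonempty interior. Exact worst-case optimality thus also occurs for fully connected systems.

### 5.4 A closed-form guide

For unequal couplings, an explicit guide removes the factor $b_{\max}/b_{\min}$, provided the other couplings are not too strong. Let $m=1$ and $\rho_0=\rho_{\theta_0,c}$. Define

$$\sigma(s)=\rho_{\theta_0-\nu s,\,c}\quad(0\le s\le\theta_0/\nu),\qquad\nu=\frac1{\sqrt\pi\,n_c},\qquad n_c^2=\sum_{j\ne f}\frac{|c_j|^2}{b_j^2}. \tag{24}$$

**Theorem 6.** Assume (C), (R) and $m=1$. Let $\Gamma\ge1$ satisfy $|(H_1)_{jl}|\le\Gamma\min\{b_j,b_l\}$ whenever $j,l,f$ are distinct. For every pure $\rho_0\ne\rho_f$, (24) is a guide. In the regime (12), the corresponding law (16) satisfies

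$$\limsup\frac{t_\varepsilon}{t^*_\varepsilon}\le\Gamma\sqrt{\frac\pi2}\,\frac{\theta_0}{\sin\theta_0}<1.97\,\Gamma.$$

*Proof.* The path (24) is generated by $X=i\nu(|f\rangle\langle c|-|c\rangle\langle f|)$. For Hermitian $Y$, put $x^2=\sum_{j\ne f}b_j^2|Y_{jf}|^2$. Cauchy–Schwarz gives

$$\operatorname{tr}(XY)\le2\nu n_cx=2x/\sqrt\pi.$$

In (17), the substitution $\zeta_f\mapsto-\zeta_f$ reverses the terms with exactly one index equal to $f$ and preserves the others. The triangle inequality and (18) then give

$$h(Y)\ge\mathbb E\Big|2\Re\sum_{j\ne f}(H_1)_{fj}Y_{jf}\zeta_f\zeta_j^*\Big|\ge\frac{2x}{\sqrt\pi}.$$

Thus $X\in\mathcal K$, and (24) is a guide of length $\sqrt\pi\,n_c\theta_0$.

For the lower bound, let $P_0=\mathrm{diag}[p_1,\dots,p_N]$ with $p_f=0$ and $p_j=b_j^{-2}$ otherwise. The hypothesis implies

$$(p_j-p_l)^2|(H_1)_{jl}|^2\le\Gamma^2(p_j+p_l)\qquad(j\ne l).$$

Along any guide, $U=\operatorname{tr}(P_0\sigma)$ satisfies $U'=\operatorname{tr}(XY)$ with $Y=-i[\sigma,P_0]$, which has zero diagonal. The functions $\zeta_j\zeta_l^*$, $j\ne l$, are orthonormal. Hence

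$$|U'|^2\le h(Y)^2\le\sum_{j\ne l}(p_j-p_l)^2|(H_1)_{jl}|^2\sigma_{jj}\sigma_{ll}\le2\Gamma^2U.$$

So $\sqrt U$ is $(\Gamma/\sqrt2)$-Lipschitz. It goes from $n_c\sin\theta_0$ to $0$, which gives $d(\rho_0)\ge\sqrt2\,n_c\sin\theta_0/\Gamma$. Apply Theorem 4, and note that $(\pi/2)^{3/2}<1.97$. ∎

## 6 Examples

We consider the three types of system simulated in [1]. All values below are obtained analytically.

### 6.1 Two-level system

Let $N=2$, $m=1$, $\omega_{12}\ne0$ and $b=|(H_1)_{12}|>0$. Then $r=r_\tau=2b/\pi$ for $\tau=\pi/|\omega_{12}|$. By (13), (15) and (23), both $St_\varepsilon$ and $St^*_\varepsilon$ tend to $\pi\theta_0/(2b)$. The ABB law is thus asymptotically time-optimal from every state with $0<\theta_0<\pi/2$.

### 6.2 $\Xi$-type three-level system

Let $f=2$ and $(H_1)_{12}=(H_1)_{23}=1$, with zero diagonal and $(H_1)_{13}=0$. Suppose $\omega_{12}/\omega_{32}$ is irrational. For a unit vector $c$, (22) gives

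$$h(Y_c)=\frac1{\pi^2}\int_0^{2\pi}\sqrt{1+a\cos\phi}\,d\phi,\qquad a=2|c_1c_3|\in[0,1].$$

The integral is even and concave in $a\in[-1,1]$, so it is smallest at $a=1$. Hence $r=4\sqrt2/\pi^2$. By Theorem 5(ii), the ABB law attains the minimum worst-case time, which is asymptotic to $\pi^2\theta_0/(4\sqrt2\,S)$.

A variant shows that the signs of the frequencies matter. Take $H_0=\mathrm{diag}[-1,0,1]$, $(H_1)_{12}=1$ and $(H_1)_{23}=2$. This system is controllable. Indeed, its complexified Lie algebra contains $E=|2\rangle\langle1|+2|3\rangle\langle2|$, the element $[[E,E^\dagger],E]=-2|2\rangle\langle1|+14|3\rangle\langle2|$, and their adjoints.

It also satisfies the hypotheses printed in the preprint version of [1], since $\omega_{12}\ne\omega_{32}$ and both levels are coupled to the target. However, for $c=(2|1\rangle+|3\rangle)/\sqrt5$ the function $\langle R_1,e^{-i\Omega t}c\rangle=4\cos t/\sqrt5$ is real. So (C) fails, and by Theorem 1(ii) convergence fails too. The frequency hypothesis there should be read as $|\omega_{af}|\ne|\omega_{bf}|$.

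### 6.3 Two-qubit system

Let $H_0=\mathrm{diag}[15,5,-5,-15]$ and $f=1$. With the relative strengths used in [1], take

$$H_1=3.9\,\sigma_x\otimes I,\qquad H_2=3.4\,I\otimes\sigma_x,\qquad H_3=0.2\,\sigma_x\otimes\sigma_x.$$

Condition (C) holds, although (R) does not. We find

$$h(Y_c)=\frac2\pi\big(3.4|c_2|+3.9|c_3|+0.2|c_4|\big),\qquad r=0.4/\pi.$$

By Theorem 5(i), this speed cannot be improved near the target.

Far from the target a guide can give a much smaller bound. The matrix $X=(6.8/\pi)(\sigma_x\otimes I+I\otimes\sigma_x)$ lies in $\mathcal K$, because it is the time average of

$$\tfrac{3.4}{3.9}\operatorname{sgn}(\cos20t)\,H_1(t)+\operatorname{sgn}(\cos10t)\,H_2(t).$$

It generates a guide from $|4\rangle$ of length $\pi^2/13.6$, which is 17 times smaller than $\theta_0/r=\pi^2/0.8$.

## 7 Conclusions

For pure states and a target eigenstate with controllable linearization, we have bounded the transfer time of ABB and switching Lyapunov control at every field strength. The bound is a saturated motion of order $1/S$ plus a logarithmic term whose coefficient does not depend on $S$. In the weak-field regime, its leading constant is optimal and a guided law attains the minimum time from every pure state. Under the frequency and coupling conditions of Theorems 5 and 6, closed-form laws are optimal in the worst case or within dimension-free factors.

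We have not optimized $C_\tau$. It remains open to characterize all systems for which the unguided law attains the minimum worst-case time, and to obtain sharp comparisons at fixed field strength.
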